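\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{principle}[theorem]{Informal Principle}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\tr}{tr}
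\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{Sample-Optimal Learning of Random Hierarchy Models\\ by Layerwise Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Hierarchy Models are among the few data models on which the training of arbitrarily deep networks can be analyzed. For a model with $L$ levels, $V$ symbols per level and $m$ rules per symbol, Ren, Dandi, Krzakala and Lee proved that layerwise gradient descent succeeds with $m^{(1+o(1))L}$ samples. Korchinski, Favero and Wyart then reached $\widetilde O(Vm^3)$ samples with a clustering algorithm. How many samples are really needed, and can a gradient-trained network manage with that many?

We answer both questions for random rules whose branching factor is at least comparable to $m$. This includes the regime in which Ren et al.\ verify their hypotheses. A deep convolutional network, trained layerwise on pairs of patches that it selects itself, learns the model exactly from $(1+o(1))Vm\log(Vm)$ samples, and no algorithm has a smaller leading constant. For arbitrary branching factors we prove a second guarantee, under a weaker assumption than that of Ren et al. For random rules of density bounded away from one, it gives $\widetilde O(Vm^2\sqrt{1+m/V})$ samples. At density one, we show that statistical query algorithms cannot avoid a cost exponential in $L$.
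\end{abstract}

\section{Introduction}

Depth is expected to save data when the data are compositional: once a network has learned which small pieces are interchangeable, it need not see all their combinations. The Random Hierarchy Model (RHM) of Cagnetta et al.~\cite{CPTFW} makes this expectation quantitative. An RHM expands a label, through $L$ levels of a grammar, into a sentence of length $d=s^L$. Each level has $V$ symbols, and each symbol can be rewritten as any of $m$ synonymous patches of length $s$. The task is to recover the label from the sentence.

Ren, Dandi, Krzakala and Lee~\cite{RDKL} proved an optimization guarantee for this task. Their network regresses the label on one patch at each level. The correlation between a patch and the label decays with depth, so they need $m^{(1+o(1))L}$ samples. Korchinski, Favero and Wyart~\cite{KFW} showed that this decay can be avoided by predicting nearby latent symbols instead. For rules of density $f=m/V^{s-1}<1$, their clustering algorithm uses $\widetilde O(Vm^3/(1-f))$ samples. To our knowledge, this is the best bound known for an efficient algorithm. However, each level of the grammar has only $Vm$ rules. This leaves a basic question: Can a deep network learn an RHM as soon as it has seen every rule?

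We show that it can when the branching factor is large. Our result covers the regime $m,V,s=\Theta(\log d)$, in which \cite{RDKL} verify their hypotheses.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:inf1}
Let $V\to\infty$, and consider an RHM with random rules, $m=V^{\Theta(1)}$, $L\le V^{O(1)}$ and $s=\Omega(m)$. Layerwise gradient descent on an $L$-layer convolutional network learns it exactly, in polynomial time, from $(1+o(1))Vm\log(Vm)$ samples. For fixed $\alpha>0$, its test error with $\alpha Vm$ samples is $e^{-\alpha}+o(1)$. No algorithm improves either statement.
\end{theorem}

When $m,V,s=\Theta(\log d)$, the bound of \cite{RDKL} is $d^{1+o(1)}$, while the threshold above is $\Theta(\log^2d\,\log\log d)$. It is smaller than the bound of \cite{KFW} by a factor of order $m^2$. Our second result applies to every branching factor, including $s=2$.

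\begin{theorem}[Informal version of Theorem~\ref{thm:general}, Corollary~\ref{cor:random} and Theorem~\ref{thm:sq}]
The same network learns every RHM covered by the main theorem of \cite{RDKL}, with a smaller sample bound and with width $\widetilde O(V^2m^2)$. For random rules of density $f<1$, it needs only $\widetilde O\big(Vm^2\sqrt{1+m/V}/(1-f)\big)$ samples. For $f=1$, every statistical query algorithm has cost $m^{\Omega(L)}$.
\end{theorem}

We keep the architecture of \cite{RDKL} and their plan of chaining one-layer guarantees, but we change the loss. The analyses in \cite{RDKL,KFW} estimate a vector of conditional probabilities for every patch, accurately enough that these vectors form clusters. Our savings come from the fact that much less information is required.

\begin{principle}[Chaining through matched pairs]\label{principle}
Suppose that at each level (i) the embeddings of the distinct patches are well conditioned, and the learner can select pairs of patches such that (ii) every selected pair consists of synonyms and (iii) the selected pairs connect each synonym class. Then gradient descent on the squared distances within these pairs, started from random weights, learns the hierarchy one layer at a time.
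\end{principle}

Condition~(i) is supplied by random features. Condition~(ii) prevents collapse. The zero map minimizes the loss, but gradient descent moves only along differences of paired embeddings, so different classes stay apart. Condition~(iii) is where samples are saved. Two synonyms need never be compared directly, because gradient descent propagates equality along paths.

The pairs are selected by thresholding a score computed from the network's own activations, and no gradient passes through this step. Our depth-independent bounds use correlations within the input, as do those of \cite{KFW}. They therefore do not contradict the $m^L$ scaling observed in \cite{CPTFW} for ordinary supervised training.

\paragraph{Organization.}
Related work is discussed next. Section~\ref{sec:setup} describes the data, the network and the training. Section~\ref{sec:warm} constructs the network to which training converges. Section~\ref{sec:results} states the results and outlines their proofs, and Section~\ref{sec:conclusion} lists what remains open. The upper bounds are proved in Appendices~\ref{app:opt} and~\ref{app:random}, and the lower bounds in Appendix~\ref{app:lower}.

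\subsection{Related work}

\paragraph{Random Hierarchy Models.}
The two closest papers are \cite{RDKL} and \cite{KFW}. From the first we take the random feature architecture, the layerwise schedule and the non-degeneracy assumption. The second contributes the idea that predicting one's own latents removes the exponential dependence on depth, and the observation that labels are then needed only at the root. Its theorem assumes a balanced and separated grammar and a stable clustering subroutine. For gradient descent it gives experiments and a conditional analysis. We prove the optimization guarantee, and we verify our assumptions for random rules at finite size. Token prediction is studied in \cite{CW}, and trees of varying shape in \cite{PCW}.

\paragraph{Hierarchical learning and depth separation.}
Level-by-level recovery of generative trees goes back to \cite{Mossel,MS}. More recently, \cite{Daniely} gave guarantees for deep networks when labels at intermediate levels are available, and \cite{RWL} separated logarithmic from constant depth for deep quadratic functions. We prove no lower bound specific to shallow networks. Our statistical query bound, in the model of \cite{Kearns}, uses the usual second moment method \cite{BFJKMR,AS}.

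\paragraph{Learning from pairs.}
Inferring interchangeable phrases from sentences that share a context is a classical idea in grammar induction \cite{vZ,CE}. Nearest neighbors were used as positive pairs in \cite{DATSZ}, and the graph of positive pairs is the central object of \cite{HWGM}. One of our two selection rules adapts the unbiased $\ell_2$ statistics of closeness testing \cite{BFRSW,CDVV}.

\section{Setup}\label{sec:setup}

This section defines the data model, the learner and the training algorithm.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $e_a$ for a standard basis vector and $\circ$ for concatenation. Logarithms are natural. The letters $C$ and $c$ denote large and small positive universal constants, which may change between occurrences. A subscript, as in $c_A$, indicates dependence on a parameter. Given a failure probability $\delta\in(0,1/2]$, put
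\[
P:=Vm,\qquad \Lambda:=\log(LP/\delta).
\]
The notation $\widetilde O$ hides powers of $\Lambda$. We fix a target accuracy $\eps\in(0,1/2)$ throughout.

\subsection{Random Hierarchy Models}

The following is the $(V,m)$-uniform, non-ambiguous model of \cite{RDKL}.

\begin{definition}[RHM]
Let $V,m,s,L\ge2$. For each $l\in[L]$, an RHM specifies a set $\cP_l\subset[V]^s$ of $P$ \textbf{patches} and an $m$-to-one map $\pa:\cP_l\to[V]$. Patches with the same parent are \textbf{synonyms}. To generate a sample, draw the label $\zeta\in[V]$ uniformly and regard it as the level-$0$ string. For $l=1,\dots,L$, replace each symbol $a$ of the level-$(l-1)$ string, independently, by a uniform patch of $\cP_l$ with parent $a$. The level-$L$ string is the \textbf{sentence}.
\end{definition}

The level-$l$ string consists of $s^{l-1}$ consecutive patches. The single patch at level $1$ is the \textbf{top patch}. It is uniform on $\cP_1$ and determines the label. The \textbf{density} of the RHM is $f:=m/V^{s-1}\le1$.

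\begin{definition}[Random rules]
In the \textbf{uniform ensemble} of \cite{CPTFW}, $\cP_l$ is a uniformly random $P$-subset of $[V]^s$. In the \textbf{balanced ensemble} of \cite{RDKL}, it is uniform among the subsets in which every symbol begins exactly $m$ patches. In both, $\pa$ is a uniformly random $m$-to-one map and the levels are independent.
\end{definition}

All our statements about random rules hold for both ensembles.

\subsection{Learner model}

We use the network of \cite{RDKL} without its output normalization. As there, the tree shape is known. The inputs $h_i\ps{L}\in\R^{d_e}$ are one-hot encodings of the tokens, and for $l=L,\dots,1$,
\begin{equation}\label{eq:net}
x_i\ps{l}=\Phi\ps{l}\big(h\ps{l}_{(i-1)s+1}\circ\cdots\circ h\ps{l}_{is}\big),
\qquad
h_i\ps{l-1}=W\ps{l}x_i\ps{l},
\qquad i\in[s^{l-1}].
\end{equation}
The filters $W\ps{l}\in\R^{d_e\times2M}$ are trained. The nonlinearities are fixed random Fourier features \cite{RR},
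\[
\Phi\ps{l}(h)=M^{-1/2}\big(\cos\ip{\omega_j\ps{l}}{h},\ \sin\ip{\omega_j\ps{l}}{h}\big)_{j\in[M]},
\]
with independent $\omega_j\ps{l}\sim\mathcal N(0,\sigma^{-2}I)$. In particular $\norm{x_i\ps{l}}=1$. We take
\[
d_e=V+\lceil C\Lambda\rceil,\qquad M=\lceil CP^2\Lambda\rceil,\qquad \sigma^{-2}=8m\log(16P).
\]
The prediction is the index of the largest of the first $V$ coordinates of $h_1\ps{0}$. The network \textbf{learns the RHM exactly} if $\norm{h_1\ps{0}-e_\zeta}\le\eps$ on every sentence that the RHM can generate. In that case all its predictions are correct.

\subsection{Training algorithm}\label{sec:alg}

Training has stages $l=L,\dots,1$, which all use the same $N$ samples. Every optimization problem has the form
\begin{equation}\label{eq:ls}
W\mapsto\frac1{2n}\sum_{t=1}^n\norm{Wu_t-y_t}^2,\qquad\norm{u_t},\norm{y_t}\le1.
\end{equation}
We run gradient descent on it with step size $1$ for $T=\lceil CLm^3N^2\log(LsMN/\eps)\rceil$ steps. Within stage $l$, let $x_{t,i}$ be the embedding $x_i\ps{l}$ of the $t$th training sentence.

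In a stage $l\ge2$, a \emph{gate} selects a list of pairs $(x,x')$ of patch embeddings. We initialize $W\ps{l}$ at a matrix $W_0\ps{l}$ with independent $\mathcal N(0,1/d_e)$ entries. We then train it on the \textbf{alignment loss}, which is \eqref{eq:ls} with one term $u=(x-x')/2$, $y=0$ for each selected pair. (An empty list leaves the filter unchanged.) In stage $1$, we train $W\ps{1}$ from zero with $u_t=x_{t,1}$ and $y_t=e_{\zeta_t}$. We consider two gates. Each selects at most $mN^2$ pairs.

\paragraph{The overlap gate.}
This gate has an integer parameter $k$. Let
\[
w=\lfloor(\min\{s,m\}-1)/2\rfloor,\qquad I_1=\{2,\dots,w+1\},\qquad I_2=\{w+2,\dots,2w+1\}.
\]
For $t<t'\le\min\{N,P\}$, the score is $\sum_{i\in I_1}\ip{x_{t,i}}{x_{t',i}}$. If it is at least $k-1/2$, the gate selects $(x_{t,i},x_{t',i})$ for all $i\in I_2$. Thus sentences that resemble each other on one window are aligned on another.

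\paragraph{The prediction gate.}
This gate has a parameter $\rho_l>0$ and a \emph{target}, which is either the label or the second level-$l$ patch. Accordingly, let $y_t=e_{\zeta_t}$ or $y_t=x_{t,2}$. Let $J$ be the least odd integer above $C\Lambda$, and form $2J$ disjoint batches of $\lfloor N/(2J)\rfloor$ samples. On batch $j$, train a linear head $U_j$ from zero on \eqref{eq:ls} with $u_t=x_{t,1}$. For $t<t'\le N$, the score is
\[
\operatorname*{median}_{j\in[J]}\ \big\langle U_{2j-1}(x_{t,1}-x_{t',1}),\ U_{2j}(x_{t,1}-x_{t',1})\big\rangle .
\]
If it is at most $\rho_l^2/4$, the gate selects $(x_{t,1},x_{t',1})$. The heads are then discarded.

\section{Warm-up: The limiting network}\label{sec:warm}

We first describe the hidden layers that successful training produces. Put $\bar h_a\ps{L}=e_a$ for $a\in[V]$. Given the level-$l$ symbol embeddings, define
\[
\bar x_p=\Phi\ps{l}\big(\bar h\ps{l}_{p_1}\circ\cdots\circ\bar h\ps{l}_{p_s}\big),\qquad p\in\cP_l,
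\]
and let $X_l$ be the matrix with these columns. For $l\ge2$, let $\Pi_l$ be the projection onto the orthogonal complement of $\operatorname{span}\{\bar x_p-\bar x_{p'}:\pa(p)=\pa(p')\}$. Set
\[
\bar W\ps{l}=W_0\ps{l}\Pi_l,\qquad \bar h_a\ps{l-1}=\bar W\ps{l}\bar x_p\quad\text{for any $p$ with parent $a$}.
\]
The projection makes the last definition independent of the choice of $p$. So this \textbf{limiting network} merges synonyms exactly. The next lemma says that it merges nothing else.

\begin{lemma}[Geometry of the limiting network]\label{lem:geometry}
Fix any RHM. With probability at least $1-\delta/2$ over the random features and initial weights, the following hold for all $l\in[L]$.
\begin{enumerate}[(a)]
\item $\norm{\bar h_a\ps{l}-\bar h_{a'}\ps{l}}\ge1/(2\sqrt m)$ for $a\ne a'$.
\item $|\ip{\bar x_p}{\bar x_{p'}}|\le1/(8P)$ for distinct $p,p'\in\cP_l$. Hence the eigenvalues of $X_l^\top X_l$ lie in $[7/8,9/8]$.
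\item $\Phi\ps{l}$ is $(\sqrt{2sd_e}/\sigma)$-Lipschitz, and $\norm{W_0\ps{l}}\le2\sqrt M$ for $l\ge2$.
\end{enumerate}
\end{lemma}

The limiting network depends on the rules and the initialization, but not on the training samples. We do all the statistical analysis on this network. That is why the samples can be reused across stages.

\section{Optimization results and proof sketch}\label{sec:results}

We begin with a guarantee for deterministic rules, and then turn to random rules and optimality.

\begin{assumption}[Assumptions on the RHM]\label{ass:rhm}
\leavevmode
\begin{enumerate}[(a)]
\item \textbf{(Non-degeneracy)} For $l\in[L]$, each $p\in\cP_l$ is the first level-$l$ patch with probability at least $1/(\kappa P)$.
\item \textbf{(Signal)} For each $l\ge2$, choose as target the label or the second level-$l$ patch. Let $c_p$ be the law of the target given that the first level-$l$ patch is $p$. Then $\norm{c_p}\le\beta_l$ for all $p\in\cP_l$, and $\norm{c_p-c_{p'}}\ge\rho_l>0$ for all non-synonyms $p,p'\in\cP_l$.
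\end{enumerate}
We write $\Gamma:=\max_{l\ge2}\beta_l/\rho_l^2$.
\end{assumption}

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:rhm} holds and $N\ge C\kappa P\Gamma\Lambda$. With probability at least $1-\delta$, the network \eqref{eq:net} trained with the prediction gate learns the RHM exactly.
\end{theorem}

\begin{remark}
The main theorem of \cite{RDKL} assumes (a), and assumes (b) with the label as target and $\rho_l=K_\rho m^{-l/2}$. Taking $\beta_l=1$, we need $O(\kappa Vm\Lambda\, K_\rho^{-2}m^L)$ samples in that case. Their bound is $O(\kappa V^2m^2sL\log^2(Vm\kappa/\delta)\,K_\rho^{-2}m^L)$. The larger gain comes from the other target, whose signal does not decay with $l$ for random rules.
\end{remark}

\begin{corollary}\label{cor:random}
Consider random rules with $s\ge2$, $f<1$ and $(1-f)^2\min\{m,V\}\ge C\Lambda$. Use the prediction gate with the second patch as target and $\rho_l^2=c(1-f)/m^2$. If
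\[
N\ge\frac{C\,Vm^2}{1-f}\,\Lambda\sqrt{\Lambda+m/V},
\]
then the network learns the RHM exactly with probability at least $1-2\delta$.
\end{corollary}

The bound of \cite{KFW} is $O(Vm^3\Lambda/(1-f))$. Corollary~\ref{cor:random} improves it by a factor $m/\sqrt{\Lambda+m/V}$, which is $\min\{m,\sqrt{Vm}\}$ up to logarithms. When $s$ is large, the overlap gate does better still. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $A\ge1$ and let $k=\lceil3A\rceil+3$. Consider random rules with
\[
V^{1/A}\le m\le V^A,\qquad L\le V^A,\qquad s\ge m^{1-1/(k+2)}.
\]
Train the network \eqref{eq:net}, with $\delta=1/V$ and the overlap gate, on $N\ge P/A$ samples. With probability $1-O_A(1/V)$, we have $\norm{h_1\ps{0}-e_\zeta}\le\eps$ on every sentence whose top patch occurs in the training set. Consequently:
\begin{enumerate}[(a)]
\item the expected test error is at most $e^{-N/P}+O_A(1/V)$;
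\item if $N\ge P(\log P+r)$, the network learns the RHM exactly with probability at least $1-e^{-r}-O_A(1/V)$.
\end{enumerate}
\end{theorem}

Probabilities and expectations here are over the rules, the samples and the initialization. The regime $m,V,s=\Theta(\log d)$, $L=O(\log d/\log\log d)$ is covered by $A=2$. The theorem is asymptotic, and we have not tried to make the constants in $O_A$ small. Both of its conclusions are optimal.

\begin{theorem}\label{thm:lower}
Consider random rules with any parameters, and any learner that receives $N$ labeled samples. Even if the learner is told the distribution of the sentences:
\begin{enumerate}[(a)]
\item its expected test error is at least $(1-1/P)^N-1/V$;
\item if $N\le P(\log P-r)$ with $r\ge0$, it classifies all sentences correctly with probability at most $C(e^{-r/2}+V^{-1/2})$.
\end{enumerate}
\end{theorem}

Finally, we explain the restriction $f<1$ in Corollary~\ref{cor:random}. At density one the sentences are uniformly distributed, so they reveal nothing without their labels. A \emph{statistical query} of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of a labeled sample, up to an adversarial error of at most $\tau$.

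\begin{theorem}\label{thm:sq}
Consider random rules with $f=1$. For every algorithm that makes at most $Q$ statistical queries of tolerance $\tau$, there is a valid oracle under which its test accuracy exceeds $1/V+\tau$ with probability at most $(Q+1)\,V\,m^{-L/2}/\tau^2$.
\end{theorem}

\subsection{Training a single layer}

Call a list of pairs from $\cP_l$ \textbf{valid} if the graph it defines on $\cP_l$ has the synonym classes as its connected components. On a valid list of limiting embeddings, the alignment loss is a Laplacian quadratic form. Gradient descent then converges linearly to $\bar W\ps{l}$, whichever valid list was chosen (Lemmas~\ref{lem:gd} and~\ref{lem:limits}). It remains to show that the gates find such a list.

The \textbf{limiting gate} at level $l$ is the gate applied to the limiting embeddings $\bar x$ of the training sentences, with any heads trained to convergence. We say that it \textbf{succeeds} if it selects a valid list and all its scores are at distance at least $1/N$ from the threshold.

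\subsubsection{The prediction gate}

Suppose that each patch occurs $n$ times in a batch. A trained head then estimates $c_p$ with squared error about $1/n$, so clustering these estimates would require $n\gtrsim1/\rho_l^2$. The inner product of two independent heads has no such bias, and on synonyms it fluctuates by only $O(\beta_l/n)$. For random rules, $c_p$ is spread over many patches, so $\beta_l$ is small.

\begin{lemma}\label{lem:prediction}
Under the hypotheses of Theorem~\ref{thm:general}, fix an initialization satisfying the conclusions of Lemma~\ref{lem:geometry}. With probability at least $1-\delta/2$ over the samples, the limiting prediction gate succeeds at all levels $l\ge2$, and every top patch occurs in the training set.
\end{lemma}

\subsubsection{The overlap gate}

The first $s$ patches at level $l$ descend from the first patch at level $l-1$. If two sentences share that patch, their level-$l$ patches in positions $i\le s$ are synonyms, and coincide with probability $1/m$. Otherwise they coincide with probability about $1/(Vm)$. Requiring $k$ coincidences therefore rules out all false matches. When $s=\Omega(m)$, it still accepts a constant fraction of the true ones. Thus $\Theta(P)$ sentences give $\Omega(P)$ matches, and each match gives $w=\Theta(m)$ synonym pairs. This is far more than the $O(P\Lambda)$ random pairs needed for connectivity.

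\begin{lemma}\label{lem:overlap}
Under the hypotheses of Theorem~\ref{thm:main}, with probability $1-O_A(1/V)$, the conclusions of Lemma~\ref{lem:geometry} hold and the limiting overlap gate succeeds at all levels $l\ge2$.
\end{lemma}

\subsection{Shallow-to-deep chaining}

The trained network differs from the limiting one because gradient descent stops after $T$ steps. This error may grow by a polynomial factor at each layer. However, it decays exponentially in $T$, so its growth costs a factor $L$ in the number of steps and no additional samples.

\begin{lemma}[Chaining]\label{lem:chain}
Suppose that the conclusions of Lemma~\ref{lem:geometry} hold and the limiting gate succeeds at all levels $l\ge2$. Then the trained network satisfies $\norm{h_1\ps{0}-e_\zeta}\le\eps$ on every sentence whose top patch occurs in the training set.
\end{lemma}

Theorems~\ref{thm:general} and~\ref{thm:main} follow by combining this lemma with Lemmas~\ref{lem:prediction} and~\ref{lem:overlap}, respectively.

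\section{Conclusion}\label{sec:conclusion}

For random rules with a large branching factor, the sample complexity of learning an RHM exactly is $(1+o(1))Vm\log(Vm)$, and layerwise gradient descent attains it. All the hidden levels are learned before the last top-level rule has been seen. For other branching factors, we improve the best previous bound by a polynomial factor.

Several questions remain. For bounded $s$, a factor of at least $m$ separates Corollary~\ref{cor:random} from Theorem~\ref{thm:lower}, and we do not know whether an efficient algorithm can close this gap. At density one, the exponent $L/2$ in Theorem~\ref{thm:sq} does not match the exponent $L$ in the upper bound. Our network is also given the shape of the tree. Finally, the lower bound for shallow networks conjectured in \cite{CPTFW} is not addressed here.

\appendix

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:main}: Learning RHMs}\label{app:opt}

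We analyze the limiting network, then a single layer, and then the chaining. Lemma~\ref{lem:overlap} concerns random rules and is proved in Appendix~\ref{app:overlap}.

\subsection{Geometry of the limiting network}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Since $|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|\le|\theta-\theta'|$, the squared Lipschitz constant of $\Phi\ps{l}$ is at most $M^{-1}\sum_j\norm{\omega_j\ps{l}}^2$. This quantity and $\norm{W_0\ps{l}}_F^2$ are scaled chi-square variables with means $sd_e/\sigma^2$ and $2M$. Each exceeds twice its mean with probability at most $e^{-cM}$. This gives (c).

We prove (a) and (b) by downward induction on $l$. Part (a) is clear for $l=L$. Suppose that it holds at level $l$, and condition on the layers with index greater than $l$. The concatenated embeddings of two distinct patches differ by a vector $v$ with $\norm v\ge1/(2\sqrt m)$. Then $\ip{\bar x_p}{\bar x_{p'}}$ is the average of $M$ independent variables $\cos\ip{\omega_j\ps{l}}{v}$, with mean
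\[
\exp\big(-\norm v^2/(2\sigma^2)\big)\le1/(16P).
\]
By Hoeffding's inequality, the bound in (b) fails for some pair with probability at most $2P^2e^{-M/(512P^2)}$. The eigenvalue bound follows from Gershgorin's theorem.

Now let $l\ge2$, assume (b), and take non-synonyms $p,p'$. The vector $v'=\Pi_l(\bar x_p-\bar x_{p'})$ differs from $\bar x_p-\bar x_{p'}$ by a combination of differences of synonyms. So $v'=X_lz$, where the entries of $z$ sum to $1$ on the class of $p$ and to $-1$ on the class of $p'$. Hence $\norm z^2\ge2/m$ and $\norm{v'}^2\ge1/m$. The matrix $W_0\ps{l}$ is independent of $v'$, so $\norm{W_0\ps{l}v'}^2/\norm{v'}^2$ has the law of $\chi^2_{d_e}/d_e$. It is below $1/4$ with probability at most $e^{-cd_e}$. A union bound over pairs of classes gives (a) at level $l-1$. By the choice of $M$ and $d_e$, all the failure probabilities sum to at most $\delta/2$.
\end{proof}

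\subsection{Training a single layer}

The next lemma covers the hidden filters, the heads and the top filter at once.

\begin{lemma}[Gradient descent on perturbed data]\label{lem:gd}
Let $u_t,y_t,\bar u_t,\bar y_t$ have norm at most $1$, with $\norm{u_t-\bar u_t},\norm{y_t-\bar y_t}\le\eta$. Put $H=\frac1n\sum_t\bar u_t\bar u_t^\top$ and $S=\frac1n\sum_t\bar y_t\bar u_t^\top$. Suppose that the nonzero eigenvalues of $H$ are at least $\lambda\in(0,1]$, and let $b\ge\norm{W_0}+1/\lambda$. Gradient descent from $W_0$ on the barred data converges to
\[
W_\infty=W_0\Pi_{\ker H}+SH^\dagger,\qquad\text{and}\quad\norm{W_\infty}\le b.
\]
On the unbarred data, its $T$th iterate satisfies $\norm{W_T-W_\infty}\le b(e^{-\lambda T}+4\eta T)$.
\end{lemma}

\begin{proof}
We have $0\preceq H\preceq I$, $\norm S\le1$ and $SH^\dagger H=S$. The barred iterates obey $\bar W_{j+1}=\bar W_j(I-H)+S$, so
\[
\bar W_j=W_0(I-H)^j+SH^\dagger\big(I-(I-H)^j\big).
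\]
Thus $\norm{\bar W_j}\le b$. Moreover, $\bar W_j-W_\infty=(W_0-SH^\dagger)\big((I-H)^j-\Pi_{\ker H}\big)$ has norm at most $be^{-\lambda j}$.

Let $H',S'$ be the unbarred moments. They are within $2\eta$ of $H,S$, and $0\preceq H'\preceq I$. Since
\[
W_{j+1}-\bar W_{j+1}=(W_j-\bar W_j)(I-H')+\bar W_j(H-H')+(S'-S),
\]
each step increases $\norm{W_j-\bar W_j}$ by at most $2\eta b+2\eta\le4\eta b$.
\end{proof}

From now on, $\lambda:=1/(8m^3N^2)$.

\begin{lemma}[Limits of gradient descent]\label{lem:limits}
Assume Lemma~\ref{lem:geometry}(b) at level $l$. In each of the following cases, the nonzero eigenvalues of $H$ are at least $\lambda$.
\begin{enumerate}[(a)]
\item The barred data define the alignment loss of a valid list of at most $mN^2$ pairs, and $W_0=W_0\ps{l}$. In this case $W_\infty=\bar W\ps{l}$.
\item There are $n\le N$ terms, $\bar u_t=\bar x_{p_t}$ for some $p_t\in\cP_l$, and $W_0=0$. In this case, for each patch $p$ that occurs, $W_\infty\bar x_p$ is the average of $\bar y_t$ over $\{t:p_t=p\}$.
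\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $H=X_lDX_l^\top$ with $D\succeq0$. The nonzero eigenvalues of $H$ are those of $D^{1/2}X_l^\top X_lD^{1/2}$. This matrix dominates $D/2$ and has the same kernel as $D$. So it suffices to show that the nonzero eigenvalues of $D$ are at least $2\lambda$.

In (a), $4nD$ is the Laplacian of the multigraph of selected pairs. Let $z$ be a unit vector supported on one class, with entries summing to zero. Two of its entries differ by at least $m^{-1/2}$, and a path with fewer than $m$ edges joins them. By Cauchy--Schwarz, the Laplacian form of $z$ is at least $m^{-2}$. So the nonzero eigenvalues of $D$ are at least $1/(4nm^2)\ge2\lambda$. By validity, the range of $H$ is the span of all differences of synonyms. Therefore $\Pi_{\ker H}=\Pi_l$, while $S=0$.

In (b), $D$ is diagonal with nonzero entries at least $1/N$. The matrix $W_\infty=SH^\dagger$ minimizes the loss. The vectors $\bar x_p$ are linearly independent, so a minimizer fits the average target of each patch that occurs.
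\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prediction}]
The $c_p$ are probability vectors with at most $P$ entries. Hence $\beta_l\ge P^{-1/2}$, and $\rho_l^2\le\norm{c_p}^2+\norm{c_{p'}}^2\le2\beta_l$ for non-synonyms $p,p'$. In particular $\Gamma\ge1/2$. The hypothesis on $N$ now gives
\[
n_0:=\frac{\lfloor N/(2J)\rfloor}{2\kappa P}\ge400\Gamma\ge200,
\qquad
\frac{\rho_l^2}8\ge\frac1{8\Gamma\sqrt P}\ge\frac1N.
\]

Fix $l\ge2$, distinct $p,p'\in\cP_l$, and the batches $2j-1$ and $2j$. Put $\Delta=c_p-c_{p'}$. Given its parent, the first patch is independent of the target, so $\Delta=0$ for synonyms. By the Chernoff bound, both $p$ and $p'$ occur at least $n_0$ times as the first patch in both batches, except with probability $4e^{-n_0/4}\le1/10$. Condition on the first patches of these samples, and suppose that this is the case.

Let $E$ be the matrix whose columns are the limiting embeddings of the possible targets. It is either $X_l$ or a matrix with orthonormal columns. So $G=E^\top E$ has spectrum in $[7/8,9/8]$, and it does not depend on the samples. By Lemma~\ref{lem:limits}(b), the $j$th inner product in the limiting score is
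\[
Z_j=(\Delta+\xi)^\top G(\Delta+\xi'),
\]
where $\xi,\xi'$ are the errors of the empirical estimates of $\Delta$ in the two batches. These errors are independent and centered. Their covariances satisfy $0\preceq\Sigma,\Sigma'\preceq\operatorname{diag}(c_p+c_{p'})/n_0$, so
\[
\norm\Sigma_F,\ \norm{\Sigma'}_F\le v:=2\beta_l/n_0\le\rho_l^2/200 .
\]
It follows that $\E Z_j=\Delta^\top G\Delta\ge\frac78\norm\Delta^2$ and
\[
\Var Z_j=\Delta^\top G(\Sigma+\Sigma')G\Delta+\tr(G\Sigma G\Sigma')\le4v\norm\Delta^2+2v^2 .
\]
Apply Chebyshev's inequality. With conditional probability at least $9/10$, we have $Z_j\le\rho_l^2/8$ if $p,p'$ are synonyms, and $Z_j\ge\frac38\norm\Delta^2\ge3\rho_l^2/8$ if they are not.

Thus each $Z_j$ satisfies the appropriate inequality with probability at least $4/5$. The $Z_j$ are independent, so their median violates it with probability at most $e^{-0.18J}$. When $p=p'$, the score is zero. Finally, a given patch fails to occur as the first patch of its level with probability at most $e^{-N/(\kappa P)}$. The total failure probability is at most
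\[
LP^2e^{-0.18J}+LPe^{-N/(\kappa P)}\le\delta/2 .
\]
Outside this event, every top patch occurs, and at each level $l\ge2$ the gate joins exactly the pairs of synonyms, with margin $\rho_l^2/8\ge1/N$.
\end{proof}

\subsection{Shallow-to-deep chaining}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\eta_l$ be the largest distance between a trained level-$l$ patch embedding and its limiting counterpart, over all positions and all sentences that the RHM can generate. Then $\eta_L=0$. Put
\[
b=2\sqrt M+1/\lambda,\qquad K=s\sqrt{2d_e}/\sigma,\qquad\theta_l=b\,(e^{-\lambda T}+5T\eta_l).
\]
Consider an optimization problem in stage $l$ whose list of terms is the same as in its limiting version. By Lemmas~\ref{lem:gd} and~\ref{lem:limits}, its output satisfies
\begin{equation}\label{eq:onestep}
\norm{W_Tx-W_\infty\bar x}\le\norm{W_T-W_\infty}+b\eta_l\le\theta_l
\end{equation}
for every level-$l$ patch embedding $x$ with limiting counterpart $\bar x$.

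The heads use fixed lists, so \eqref{eq:onestep} applies to them. Each vector $U_j(x-x')$ is therefore within $2\theta_l$ of its limiting value, which has norm at most $2b$. If $\theta_l\le b$, each prediction score is within $12b\theta_l$ of its limiting value. Each overlap score is within $2m\eta_l\le\theta_l$ of its limiting value. Hence, if
\begin{equation}\label{eq:small}
\theta_l\le\eps/(12bN),
\end{equation}
the gate selects the same list as the limiting gate. Then \eqref{eq:onestep} applies to $W\ps{l}$, with $W_\infty=\bar W\ps{l}$. By Lemma~\ref{lem:geometry}(c), $\eta_{l-1}\le K\theta_l$, and so
\[
\theta_{l-1}\le be^{-\lambda T}+5bTK\theta_l\le6bTK\,\theta_l .
\]

We start from $\theta_L=be^{-\lambda T}$. Let $\ell=\log(LsMN/\eps)$, and let $C_T$ be the constant in the definition of $T$. Then $\lambda T\ge C_TL\ell/8$, while $\log(6bTK)\le O(\ell)+\log C_T$. For $C_T$ large enough, this gives
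\[
b\,(6bTK)^Le^{-\lambda T}\le\eps/(12bN).
\]
By induction, \eqref{eq:small} holds for $l=L,\dots,1$.

In stage $1$, Lemma~\ref{lem:limits}(b) gives $W_\infty\bar x_p=e_{\pa(p)}$ for each top patch $p$ in the training set. Now \eqref{eq:onestep} with $\theta_1\le\eps$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemmas~\ref{lem:geometry} and~\ref{lem:prediction}, with probability at least $1-\delta$ the hypotheses of Lemma~\ref{lem:chain} hold and every top patch occurs in the training set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim follows from Lemmas~\ref{lem:overlap} and~\ref{lem:chain}. The top patch is uniform on $\cP_1$, so a given top patch is absent from the training set with probability at most $e^{-N/P}$. Averaging over top patches gives (a), and a union bound gives (b).
\end{proof}

\section{Signal lower bounds for random rules}\label{app:random}

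List the patches of each synonym class in random order. The level-$l$ rules then form a table $R_l\in[V]^{P\times s}$, whose $j$th row has parent $\lceil j/m\rceil$. In the uniform ensemble, $R_l$ is uniform among tables with distinct rows. In the balanced ensemble, it is also conditioned on each symbol appearing $m$ times in the first column. Both ensembles therefore have the following property.
\begin{quote}
$(\star)$ Given the first columns of all tables, the other entries are distributed as independent uniform symbols, conditioned on each table having distinct rows.
\end{quote}

We use two standard concentration bounds. First, if $Y$ is a sum of negatively associated variables with values in $[0,K]$, then for $\gamma\in(0,1]$,
\begin{equation}\label{eq:chernoff}
\Prb\big(|Y-\E Y|\ge\gamma\,\E Y\big)\le2\exp\big(-\gamma^2\,\E Y/(3K)\big).
\end{equation}
This covers independent variables, and also nonnegative multiples of the draws in sampling without replacement from a $0/1$ population \cite{JP,DR}. Second, let $F$ be a function of a uniformly random $n$-subset of a finite set, which changes by at most $2$ when one element is exchanged. Then
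\begin{equation}\label{eq:subset}
\Prb\big(|F-\E F|\ge r\big)\le2\exp\big(-r^2/(8n)\big).
\end{equation}
To see this, reveal the elements one at a time. Transposing two possible values of the next element couples the two conditional laws, and changes the subset by at most one exchange. So Azuma's inequality applies.

\subsection{The first columns}

Let $\pi_l$ be the law of the first symbol of the level-$l$ string, and let $m_{l,a}$ be the number of rows of $R_l$ that begin with $a$. Both depend only on the first columns.

\begin{lemma}\label{lem:first}
Let $\gamma\in(0,1]$ and $\gamma^2m\ge C\Lambda$. With probability at least $1-\delta/2$, for all $l\in[L]$ and $a\in[V]$,
\[
\frac1{2V}\le\pi_l(a)\le\frac2V,\qquad|m_{l,a}-m|\le\frac{\gamma m}2 .
\]
In particular, each row of $R_l$ is the first level-$l$ patch with probability in $[1/(2P),2/P]$.
\end{lemma}

\begin{proof}
The law $\pi_0$ is uniform. Row $j$ of $R_l$ is the first level-$l$ patch with probability $\pi_{l-1}(\lceil j/m\rceil)/m$, so
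\[
\pi_l(a)=\frac1m\sum_{j=1}^P\pi_{l-1}(\lceil j/m\rceil)\,\one\{R_l(j,1)=a\}.
\]
In the balanced ensemble $m_{l,a}=m$, and $\pi_l$ is uniform by induction. In the uniform ensemble, the indicators are draws without replacement, each with mean $1/V$. Given $\pi_{l-1}\le2/V$, the right side has mean $1/V$ and its terms are at most $2/P$. By \eqref{eq:chernoff}, it leaves the stated interval with probability at most $2e^{-cm}$. Likewise, the bound on $m_{l,a}$ fails with probability at most $2e^{-c\gamma^2m}$. Sum these bounds over $a$ and over the first level at which a failure occurs.
\end{proof}

\subsection{The signal in the second patch}

\begin{proposition}\label{prop:signal}
Let $\gamma=1-f>0$ and $\gamma^2\min\{m,V\}\ge C\Lambda$. With probability at least $1-\delta$, random rules satisfy Assumption~\ref{ass:rhm} with the second patch as target and
\[
\kappa=2,\qquad\beta_l=\frac{C\sqrt{\Lambda+m/V}}m,\qquad\rho_l^2=\frac{c\gamma}{m^2}.
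\]
\end{proposition}

\begin{proof}
Condition on first columns satisfying Lemma~\ref{lem:first}. This gives $\kappa=2$. Fix $l\ge2$ and write $R=R_{l-1}$. Let $q_a$ be the law of the second level-$(l-1)$ symbol given that the first is $a$. Then
\[
q_a=\sum_{j:\,R(j,1)=a}\alpha_j\,e_{R(j,2)},
\qquad
\alpha_j=\frac{\pi_{l-2}(\lceil j/m\rceil)}{m\,\pi_{l-1}(a)}\in\Big[\frac1{4m},\frac4m\Big].
\]
The second level-$l$ patch is a uniform expansion of that second symbol. So, if $p,p'\in\cP_l$ have parents $a,a'$,
\begin{equation}\label{eq:cq}
\norm{c_p}^2=\norm{q_a}^2/m,\qquad\norm{c_p-c_{p'}}^2=\norm{q_a-q_{a'}}^2/m .
\end{equation}
Call the last $s-1$ entries of a row its \emph{suffix}, and let $n=m_{l-1,a}\in[m/2,3m/2]$. By $(\star)$, the suffixes of the $n$ rows that begin with $a$ are a sample without replacement from $[V]^{s-1}$. These samples are independent for different $a$.

\emph{Step 1: the upper bound.} For each symbol, count the sampled suffixes that begin with it, and let $F_1$ be the Euclidean norm of these counts. Then $\norm{q_a}\le4F_1/m$. Two distinct random suffixes begin alike with probability at most $1/V$, so $\E F_1^2\le n+n^2/V$. By \eqref{eq:subset}, $F_1\le C\sqrt{m\Lambda+m^2/V}$ except with probability $\delta/(4LV)$. With \eqref{eq:cq}, this gives $\beta_l$.

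\emph{Step 2: many suffixes can be moved.} For $i\le\lfloor V/2\rfloor$ and $z\in[V]^{s-2}$, call the pair of suffixes $\{(2i-1,z),(2i,z)\}$ a \emph{cell of type $i$}. Let $n_i$ count the cells of type $i$ that contain exactly one sampled suffix. We have
\[
\frac{n-1}{V^{s-1}-1}\le\frac n{V^{s-1}}\le\Big(1+\frac\gamma2\Big)(1-\gamma)\le1-\frac\gamma2 .
\]
At least two thirds of all suffixes lie in cells. Also, $n_i$ is at most the number of sampled suffixes that begin with $2i-1$ or $2i$. Therefore
\[
\E\sum_in_i\ge\frac m2\cdot\frac23\cdot\frac\gamma2=\frac{\gamma m}6,
\qquad
\E\sum_in_i^2\le n+\frac{2n^2}V\le5m\Big(1+\frac mV\Big).
\]
Put $K=15(1+m/V)/\gamma$ and $F_2=\sum_i\min\{n_i,K\}$. Since $\min\{x,K\}\ge x-x^2/(4K)$, we get $\E F_2\ge\gamma m/12$. An exchange alters at most two cells, so it changes $F_2$ by at most $2$. By \eqref{eq:subset}, $F_2\ge\gamma m/24$ except with probability $2e^{-c\gamma^2m}$.

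\emph{Step 3: the lower bound.} Fix $a'\ne a$. In the sample belonging to $a$, swap the two suffixes of each cell independently with probability $1/2$. This preserves the law of the sample and the numbers $n_i$. Condition on $q_{a'}$ and on the sample before the swaps, and suppose that $F_2\ge\gamma m/24$. After the swaps, the differences
\[
D_i=q_a(2i-1)-q_a(2i)
\]
are independent Rademacher sums with $\E D_i^2\ge n_i/(16m^2)$. Let $D_i'$ be the corresponding difference for $q_{a'}$, which is now fixed.

Since $\E D_i^4\le3(\E D_i^2)^2$, the Paley--Zygmund inequality gives $\Prb(D_i^2\ge\E D_i^2/4)\ge3/16$. Let $\chi_i$ indicate that this event occurs and $D_iD_i'\le0$. The $\chi_i$ are independent, and $\E\chi_i\ge3/32$ by symmetry. Moreover,
\[
\norm{q_a-q_{a'}}^2\ge\frac12\sum_i(D_i-D_i')^2\ge\frac1{128m^2}\sum_i\chi_i\min\{n_i,K\}.
\]
By \eqref{eq:chernoff}, the last sum is at least $3F_2/64$ except with probability $2e^{-cF_2/K}\le2e^{-c\gamma^2\min\{m,V\}}$. In that case $\norm{q_a-q_{a'}}^2\ge c\gamma/m$, and \eqref{eq:cq} gives $\rho_l$.

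Summed over $l,a,a'$, the failure probabilities in Steps 2 and 3 are at most $\delta/4$. Step 1 contributes $\delta/4$ and Lemma~\ref{lem:first} contributes $\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Proposition~\ref{prop:signal} gives $\kappa=2$ and $\Gamma\le Cm\sqrt{\Lambda+m/V}/(1-f)$ with probability at least $1-\delta$. Apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{The signal in overlaps}\label{app:overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We may assume that $V$ is large in terms of $A$. Then
\[
m\ge C\Lambda,\qquad s-1\ge w\ge\tfrac14m^{1-1/(k+2)}\ge k,\qquad LP^2V^{-k}\le1/V .
\]
The conclusions of Lemma~\ref{lem:geometry} hold with probability at least $1-1/V$. When they hold, the limiting score of two sentences is within $w/(8P)\le1/8$ of the number of positions in $I_1$ at which their patches coincide. So the margin is at least $3/8\ge1/N$, and the gate accepts two sentences exactly when they have at least $k$ coincidences in $I_1$. It remains to show that this combinatorial rule selects a valid list.

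\emph{Step 1: reduction to independent entries.} Condition on first columns satisfying Lemma~\ref{lem:first} with $\gamma=1$. Suppose that all other entries of the tables were independent and uniform. Every table would then have distinct rows with probability at least $1-LP^2V^{-(s-1)}\ge1/2$. By $(\star)$, the true probability of any event is at most twice its probability in this independent model. We work in that model, and identify each patch with its row index.

Generate each sentence by attaching an independent uniform choice in $[m]$ to every internal node. A node holding the symbol $a$, with choice $\xi$, uses the $\xi$th row with parent $a$. We denote this row by $(a,\xi)$.

Fix $l\ge2$ and write $R=R_{l-1}$. Let $j_t$ be the row of $R$ that forms the first level-$(l-1)$ patch of sentence $t$. For $2\le i\le s$, the $i$th level-$l$ patch of this sentence is
\[
\big(R(j_t,i),\ \xi_{t,i}\big),
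\]
where $\xi_{t,i}$ is the choice at the $i$th node of level $l-1$. The index $j_t$ depends only on the label, the first columns and the choices along the leftmost path. Hence the three families $(j_t)$, $(R(j,i))_{i\ge2}$ and $(\xi_{t,i})_{i\ge2}$ are mutually independent. The $j_t$ are independent and identically distributed, and each value has probability at least $1/(2P)$.

\emph{Step 2: all selected pairs are synonyms.} Given $j_t\ne j_{t'}$, the two sentences coincide at each position of $I_1$ independently with probability $1/P$. They are therefore accepted with probability at most $(w/P)^k\le V^{-k}$. Over all levels and pairs, such an acceptance has probability at most $LP^2V^{-k}\le1/V$. If instead $j_t=j_{t'}$, the two patches at position $i$ have the same parent $R(j_t,i)$.

\emph{Step 3: many pairs of sentences are accepted.} The gate examines $N_0=\min\{N,P\}\in[P/A,P]$ sentences. A given row appears at least twice among $j_1,\dots,j_{N_0}$ with probability at least
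\[
\Prb\big(\Bin(N_0,\tfrac1{2P})\ge2\big)\ge\binom{N_0}2\frac1{4P^2}\Big(1-\frac1{2P}\Big)^{P}\ge\frac1{32A^2}.
\]
Changing one $j_t$ changes the number of such rows by at most one. By McDiarmid's inequality, there are at least $P/(64A^2)$ of them, except with probability $e^{-c_AP}$.

For each such row, take the first two sentences that use it. These pairs are disjoint. Whether a pair is accepted depends only on its choices $\xi_{t,i}$ with $i\in I_1$. So the pairs are accepted independently, each with probability
\[
\vartheta=\Prb\big(\Bin(w,1/m)\ge k\big)\ge\binom wk m^{-k}\Big(1-\frac1m\Big)^m\ge\frac14\Big(\frac w{km}\Big)^k .
\]
By the lower bound on $w$,
\begin{equation}\label{eq:degree}
\vartheta P\ge\vartheta w\ge c_A\,w^{k+1}m^{-k}\ge c_A\,m^{1/(k+2)} .
\end{equation}
By \eqref{eq:chernoff}, at least $g=\vartheta P/(128A^2)$ of these pairs are accepted, except with probability $2e^{-c_A\vartheta P}$.

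\emph{Step 4: every class is connected.} Condition on the indices $j_t$ and on the choices in $I_1$, and suppose that Step 3 produced at least $g$ accepted pairs. Each of them, say $t,t'$, contributes one edge for each $i\in I_2$, described by the triple
\[
\big(R(j_t,i),\ \xi_{t,i},\ \xi_{t',i}\big).
\]
The pairs use distinct rows and distinct sentences. So these triples, at least $gw$ in number, are independent and uniform on $[V]\times[m]^2$.

Fix a synonym class and a subset of it of size $1\le u\le m/2$. One random edge joins this subset to the rest of the class with probability $2u(m-u)/(Vm^2)\ge u/P$. So no edge does with probability at most $e^{-ugw/P}$. By \eqref{eq:degree}, the sum of these probabilities over all levels, classes and subsets is at most
\[
LV\sum_{u\ge1}\Big(m\exp\big(-c_Am^{1/(k+2)}\big)\Big)^u=O_A(1/V),
\]
because $m\ge V^{1/A}$ and $L\le V^A$. For the same reason, the failure probabilities in Step 3 sum to $O_A(1/V)$ over the levels. Together with Step 2, this shows that all the lists are valid with probability $1-O_A(1/V)$.
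\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sq}: Limits of learning}\label{app:lower}

\subsection{The sample lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give the learner the set $\cP_1$ and all rules at levels $l\ge2$. The top patch is uniform on $\cP_1$, so this information determines the law of the sentences. In both ensembles, $\pa:\cP_1\to[V]$ is a uniform $m$-to-one map, independent of this information and of the training sentences.

Let $U$ be the set of top patches absent from the training set. Put $u=|U|$, and let $u_\zeta$ count the patches of $U$ with label $\zeta$. Given everything the learner has seen, the labels on $U$ are a uniformly random arrangement with multiplicities $(u_\zeta)$. So a prediction on a sentence with top patch in $U$ is correct with conditional probability at most $\max_\zeta u_\zeta/u$. The expected test error is therefore at least
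\[
\frac{\E[u-\max_\zeta u_\zeta]}P\ge\Big(1-\frac1P\Big)^N-\frac mP ,
\]
which is (a).

For (b), condition on the training sentences but not on their labels. Two distinct top patches share a label with probability $(m-1)/(P-1)\le1/V$, so $\E\sum_\zeta u_\zeta^2\le u+u^2/V$. If $u\ge1$, all predictions are correct with probability at most
\[
\E\big[\max_\zeta u_\zeta/u\big]\le\sqrt{1/u+1/V}.
\]
Now remove the conditioning. We have $\mu:=\E u\ge Pe^{-N/(P-1)}\ge e^{r-1}$. The absences of two patches are negatively correlated, so $\Var u\le\mu$ and $\Prb(u<\mu/2)\le4/\mu$. The success probability is thus at most $4/\mu+\sqrt{2/\mu+1/V}$, which gives (b).
\end{proof}

\subsection{Statistical queries at density one}

Let $f=1$. Then $\cP_l=[V]^s$ and the two ensembles coincide. A uniform symbol expands into a uniform patch, so the string at every level is uniform. Write $F_R(x)$ for the label of the sentence $x$ under the rules $R$.

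\begin{lemma}\label{lem:decorrelation}
For independent random rules $R,R'$ and a uniform sentence $x$,
\[
\E_{R,R'}\Big(V\,\Prb_x\big(F_R(x)=F_{R'}(x)\big)-1\Big)^2\le V^2m^{-L}.
\]
\end{lemma}

\begin{proof}
Parse $x$ with both grammars. Let $Z_l\in\R^{V\times V}$ be $V$ times the joint law of the two symbols obtained at a level-$l$ node. This matrix is doubly stochastic, is the same for all nodes of the level, and depends only on the rules at levels greater than $l$. Let $O_n$ be the $n\times n$ matrix with all entries $1/n$, and put
\[
z_l=\norm{Z_l-O_V}_F^2=\norm{Z_l}_F^2-1\in[0,V-1].
\]

Define $G\in\R^{V\times V^s}$ by $G_{a,p}=m^{-1/2}\one\{\pa(p)=a\}$, using the level-$l$ rules of $R$. Define $G'$ in the same way from $R'$. The children of a node are computed from disjoint parts of $x$, so $Z_{l-1}=GZ_l^{\otimes s}G'^\top$. Hence
\[
Z_{l-1}-O_V=GBG'^\top,\qquad B:=Z_l^{\otimes s}-O_{V^s},\qquad\norm B_F^2=(1+z_l)^s-1 .
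\]
The matrix $G^\top G$ is a projection of rank $V$ that fixes the constant vector, and its law is invariant under permutations of the patches. Therefore
\[
\E\,G^\top G=O_{V^s}+q\,(I-O_{V^s}),\qquad q=\frac{V-1}{V^s-1}\le\frac1m .
\]
The rows and columns of $B$ sum to zero, and $G,G',B$ are independent. It follows that
\[
\E[z_{l-1}\mid Z_l]=q^2\big((1+z_l)^s-1\big)\le q\,z_l .
\]
The inequality holds because $z\mapsto(1+z)^s-1$ is convex, so on $[0,V-1]$ it lies below its chord $z/q$. Iterating gives $\E z_0\le Vm^{-L}$. Finally, $V\,\Prb_x(F_R=F_{R'})-1=\tr(Z_0-O_V)$, and the square of this trace is at most $Vz_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\mathcal D_0$ be the law under which the sentence and the label are independent and uniform. The law $\mathcal D_R$ of a labeled sample has density $1+\psi_R$ with respect to $\mathcal D_0$, where $\psi_R(x,\zeta)=V\one\{F_R(x)=\zeta\}-1$. In $L^2(\mathcal D_0)$ we have $\ip{\psi_R}{\psi_{R'}}=V\,\Prb_x(F_R=F_{R'})-1$. For any fixed query $\phi$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:decorrelation} give
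\[
\E_R\big(\E_{\mathcal D_R}\phi-\E_{\mathcal D_0}\phi\big)^2
=\big\langle\E_R[\psi_R\otimes\psi_R],\ \phi\otimes\phi\big\rangle
\le\big(\E_{R,R'}\ip{\psi_R}{\psi_{R'}}^2\big)^{1/2}\le Vm^{-L/2}.
\]

Let the oracle answer $\E_{\mathcal D_0}\phi$ whenever this is within tolerance, and answer truthfully otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is $\E_{\mathcal D_0}\phi$. Its queries and its output $\widehat F$ do not depend on $R$. Add the query $\one\{\widehat F(x)=\zeta\}$, whose mean under $\mathcal D_0$ is $1/V$. By Markov's inequality, the means of all these queries under $\mathcal D_R$ and $\mathcal D_0$ differ by at most $\tau$, except with probability $(Q+1)Vm^{-L/2}/\tau^2$. In that case the actual run is the one just considered, and its accuracy is at most $1/V+\tau$.
\end{proof}

\end{document}
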